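# Berry-Esséen bounds and Gaussian free field limits for stationary LNQD fields with zero long-run variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study weighted sums of a strictly stationary, linearly negative quadrant dependent field on $\mathbb Z^d$ whose long-run variance is zero. The covariance function is assumed irreducible, with a finite second moment. Under moments of order $2+\delta$, $0<\delta\le1$, and exponential covariance decay, we prove a Berry-Esséen bound that is optimal up to logarithmic factors. The weights may have arbitrary signs when $d=1$ and are nonnegative when $d\ge2$. For wavelet regression at an interior point, with equispaced design and short-memory linear process errors, the rate is $N^{-\delta/2}(\log N)^{12}$, where $N=n/2^m$. With finite variance only, and no further covariance decay, smooth linear statistics converge in every dimension to those of the Laplacian of a Gaussian free field. The second moment condition on the covariance is sharp for this conclusion. The limit theorem also applies to hyperuniform negatively associated point processes under the corresponding condition on the pair correlation.

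**Keywords:** wavelet estimation; Berry-Esséen bound; linearly negative quadrant dependence; hyperuniformity; Gaussian free field

**Mathematics Subject Classification:** 60F05, 60G60, 62G20

## 1. Introduction

In the fixed design regression model
$$Y_i=g(x_i)+\varepsilon_i,\qquad 1\le i\le n, \tag{1.1}$$
an unknown function $g$ on $[0,1]$ is observed with centered errors. The wavelet estimator of Antoniadis et al. [1] is
$$\hat g_n(t)=\sum_{i=1}^nY_i\int_{A_i}E_m(t,s)\,ds,\qquad E_m(t,s)=2^m\sum_{k\in\mathbb Z}\phi(2^mt-k)\phi(2^ms-k), \tag{1.2}$$
where $\phi$ is a scaling function and the intervals $A_i$ partition $[0,1]$. Its normal approximation was studied by Li et al. [2] for associated errors. We are concerned with the following notions of negative dependence.

**Definition 1.1.** [3] Random variables $U,V$ are negative quadrant dependent (NQD) if $P(U\le a,V\le b)\le P(U\le a)P(V\le b)$ for all $a,b$.

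**Definition 1.2.** [4] A family is linearly negative quadrant dependent (LNQD) if nonnegative linear combinations of any two disjoint finite subfamilies are NQD.

**Definition 1.3.** [5] A family is negatively associated (NA) if bounded nondecreasing functions of any two disjoint finite subfamilies have nonpositive covariance. Such a family is LNQD.

For linear process errors with LNQD innovations, Ding et al. [6] gave a Berry-Esséen bound for kernel estimators. Hu and Wang [7] gave one for (1.2), with rate near $n^{-1/6}$, assuming that the spectral density is bounded away from zero. A similar lower bound on the variance underlies the rates of Tikhomirov [8] for mixing sequences, Birkel [9] for associated sequences and Wiroonsri [10] for NA fields. Without it, Newman's central limit theorem [4] gives only a degenerate limit.

This assumption excludes the case in which negative dependence is strongest, namely when the negative covariances cancel the variance exactly. Examples are differenced white noise, the occupation numbers of an independently perturbed lattice, and the cell counts of the Ginibre process. Such noise is called antipersistent in statistics [11] and hyperuniform in probability [12]. For smooth weights, blocking arguments then break down, because cutting the sum into blocks creates more variance than the whole sum has.

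The normal limits known to us in this regime use the structure of a model or correlations of all orders. Rider and Virág [13] obtained Gaussian free field fluctuations for the Ginibre process and related determinantal processes. Krishnapur and Yogeshwaran [14] treat point processes whose higher truncated correlations satisfy integral identities. Mastrilli [15] and Flimmel and Lotz [16] treat perturbed and decorated lattices.

We show that, for stationary LNQD fields, conditions on the covariance function and on one marginal moment suffice. Theorem 2.1 is a Berry-Esséen bound, nearly optimal under exponential covariance decay, for weights that are nonnegative if $d\ge2$. Theorem 2.2 is a counterpart of Newman's theorem at zero long-run variance, under a sharp condition on the covariance.

The proofs build up the weight function level by level, starting from its maximum. A conservation identity moves each increment to the region where the current weights are small, and there the LNQD property can be used. This identity is an analogue of the sum rules for Coulomb systems [17]. The expansion over shells in Lemma 3.3 adapts ideas of Tikhomirov [8] and Heinrich [18].

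Section 2 states the results. Section 3 lists five lemmas and derives the results from them. Section 4 proves the lemmas, and the Appendix collects standard facts.

On $\mathbb Z^d$, $|z|$ is the $\ell^1$ norm, $B(y,R)=\{x:|x-y|\le R\}$, and $1_y$ is the indicator of the site $y$. We write $\nabla_zw(x)=w_{x+z}-w_x$, and $\|\nabla w\|_2^2$ for the sum of $\|\nabla_zw\|_2^2$ over the $d$ coordinate vectors $z$. Positive constants $C$, including those in $O(\cdot)$ and $\asymp$, may depend on the law of the field and on fixed data such as a test function. In Theorem 2.1 and the lemmas they do not depend on the weights, $n$, $k$ or $q$.

## 2. Basic assumptions and main results

**Assumption (A1)** $\{X_x,x\in\mathbb Z^d\}$ is strictly stationary and LNQD, with $EX_0=0$ and $EX_0^2=1$. Put $c(0)=0$ and $c(z)=-\mathrm{Cov}(X_0,X_z)\ge0$ for $z\ne0$.

**Assumption (A2)** (i) The long-run variance is zero, that is, $\sum_zc(z)=1$. (ii) $\sum_z|z|^2c(z)<\infty$. (iii) The covariance is irreducible: $\{z:c(z)>0\}$ generates the group $\mathbb Z^d$.

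**Assumption (A3)** $E|X_0|^{2+\delta}<\infty$ for some $0<\delta\le1$.

The next two assumptions concern only the regression model.

**Assumption (A4)** $d=1$ and $\varepsilon_i=\sum_ja_jX_{i-j}$, where the $a_j$ are real, $\sum_j|j|^\alpha|a_j|<\infty$ for some $\alpha>0$, and $\sum_ja_j\neq0$.

**Assumption (A5)** $\phi$ is Lipschitz with compact support, $\int\phi=1$ and $\sum_k\phi(\cdot-k)=1$. Moreover $A_i=[(i-1)/n,i/n)$, $m\to\infty$ and $N:=n/2^m\to\infty$.

For $w\in\ell^2(\mathbb Z^d)$ let $X(w)=\sum_xw_xX_x$ and $\sigma^2(w)=\mathrm{Var}\,X(w)$. For $w\ne0$, and with $\Phi$ the standard normal distribution function, set
$$\eta(w)=\max_{|x-y|=1}\frac{|w_x-w_y|}{\sigma(w)},\qquad \Delta(w)=\sup_r\Big|P\Big(\frac{X(w)}{\sigma(w)}\le r\Big)-\Phi(r)\Big|.$$
Finally, let $u(q)=\sum_{|z|\ge q}c(z)$.

**Theorem 2.1.** Assume (A1)–(A3). There are constants $A=A(d,\delta)$ and $C$ with the following property. Let $w\neq0$ vanish outside a cube containing at most $n$ sites, $n\ge2$, and let $w\ge0$ if $d\ge2$. Then, for every integer $q\ge1$ with $u(q)\le n^{-A}$,
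$$\Delta(w)\le C(q\log n)^{2d+4}\,\eta(w)^\delta. \tag{2.1}$$
In particular, if $u(q)$ decays exponentially, then $\Delta(w)\le C(\log n)^{4d+8}\eta(w)^\delta$.

**Remark 2.1.** The exponent $\delta$ cannot be increased in any dimension. Take the field (3.9) below with nearest-neighbour $c$ equal to $1/(2d)$ and i.i.d. symmetric $\zeta$'s, and let $w_x=(L-|x|)_+$ for an integer $L$. Then $X(w)$ is a sum of $\asymp L^d$ i.i.d. variables and $\eta(w)\asymp L^{-d/2}$. So (2.1) has the exponent of the classical Berry-Esséen theorem.

**Corollary 2.1.** Assume (A1)–(A5) and fix $t_0\in(0,1)$. Then $\sigma_n^2:=\mathrm{Var}\,\hat g_n(t_0)\asymp N^{-3}$. If $u(q)$ decays exponentially, then
$$\sup_r\big|P\big(\sigma_n^{-1}\{\hat g_n(t_0)-E\hat g_n(t_0)\}\le r\big)-\Phi(r)\big|=O\big(N^{-\delta/2}(\log N)^{12}\big). \tag{2.2}$$
If instead $u(q)=O(q^{-b})$ with $b>0$, the left side is $O(N^{-\delta/2+A'/b})$, where $A'$ depends only on $\delta$ and $\alpha$.

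The next result does not need (A3) or any decay beyond (A2). For a compactly supported Lipschitz function $f$ on $\mathbb R^d$, put $f_L(x)=f(x/L)$ and
$$Q(f)=\frac12\sum_zc(z)\int_{\mathbb R^d}(z\cdot\nabla f)^2.$$

**Theorem 2.2.** (i) Assume (A1) and (A2). If $w_n\ne0$ are finitely supported weights of arbitrary signs and $\eta(w_n)\to0$, then $\Delta(w_n)\to0$.

(ii) Under the same assumptions, for every compactly supported Lipschitz $f$,
$$L^{1-d/2}X(f_L)\xrightarrow{d}\mathcal N(0,Q(f))\qquad(L\to\infty). \tag{2.3}$$

(iii) Let $c\ge0$ be any symmetric function with $c(0)=0$, $\sum c(z)=1$ and $\sum|z|^2c(z)=\infty$. For every compactly supported Lipschitz $f\ne0$, there is an NA field satisfying (A1) with this $c$ for which $X(f_L)/\sigma(f_L)$ does not converge in law to $\mathcal N(0,1)$.

**Corollary 2.2.** Let $\Xi$ be a stationary simple point process on $\mathbb R^d$, $d\ge2$, whose counts in disjoint bounded Borel sets are LNQD. Let it have intensity $\lambda>0$ and pair correlation function $g_2$, and put $\gamma=\lambda^2(1-g_2)\ge0$. Assume that $\int\gamma=\lambda$ (hyperuniformity) and $\int|z|^2\gamma(z)dz<\infty$. Then, for every compactly supported Lipschitz $f$,
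$$L^{1-d/2}\Big(\sum_{x\in\Xi}f(x/L)-\lambda L^d\int f\Big)\xrightarrow{d}\mathcal N\Big(0,\frac12\iint(z\cdot\nabla f(x))^2\gamma(z)\,dz\,dx\Big).$$

**Remark 2.2.** By linearity, these limits hold jointly for finitely many $f$. After a linear change of coordinates the limiting variance is a multiple of $\int\|\nabla f\|^2$, so the limit is the Laplacian of a Gaussian free field. When $d=2$ there is no normalization. The Ginibre process is NA [19], and for it we recover the variance $(4\pi)^{-1}\int\|\nabla f\|^2$ of [13].

**Remark 2.3.** We have not optimized $A$ or the powers of the logarithm. The rate under polynomial decay is therefore useful only for large $b$. For weights of both signs in dimension $d\ge2$, we prove convergence but no rate.

## 3. Some preliminary lemmas

All five lemmas assume (A1) and (A2). In Lemmas 3.2–3.5, $v$ is nonnegative and finitely supported. Write
$$M(v)=Ee^{\mathrm iX(v)},\qquad M_y(v)=\frac{\partial M}{\partial v_y}(v)=\mathrm iE\big[X_ye^{\mathrm iX(v)}\big].$$

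**Lemma 3.1.** For $w\in\ell^2(\mathbb Z^d)$,
$$\sigma^2(w)=\frac12\sum_zc(z)\|\nabla_zw\|_2^2\asymp\|\nabla w\|_2^2,\qquad\|\nabla_zw\|_2\le C|z|\sigma(w).$$

**Lemma 3.2.** The series $\sum_{y\in\mathbb Z^d}M_y(v)$ converges absolutely, and its sum is $0$.

For integers $k\ge2$ and $q\ge1$, set
$$R=kq,\qquad\tau=2^{-k}+4^ku(q)^{1/2},\qquad\epsilon_0=1/800.$$

**Lemma 3.3.** Suppose that $\sum_{x\in B(y,R)}v_x\le\epsilon_0$. There is a number $\vartheta$ with $|\vartheta|\le2$, depending on $v$ only through its restriction to $B(y,R)$, such that
$$|M(v)-\vartheta M(v-v_y1_y)|\le C(1+\|v\|_2)\tau.$$

**Lemma 3.4.** Assume also (A3) and $\tau\le1$. Let $\beta\le\epsilon_0/2$, and let $\Omega$ be a set of sites $y$ each satisfying $\sum_{x\in B(y,2R)}v_x\le\beta$. There are complex numbers $J_{xy}$, defined for $y\in\Omega$ and $0<|x-y|\le R$, such that
$$|J_{xy}-c(x-y)|\le C\beta^\delta,\qquad J_{xy}=J_{yx}\ \text{ if }x,y\in\Omega,$$
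and, for $y\in\Omega$,
$$M_y(v)=M(v)\sum_{0<|x-y|\le R}J_{xy}(v_x-v_y)+O\big(R^d(1+\|v\|_2)\tau^{\delta/4}\big).$$

**Lemma 3.5.** Fix $t>0$ and $q\ge1$. There is a function $\theta(\eta)$, tending to $0$ as $\eta\to0$, such that whenever $v_x\le\eta|x-y|$ for all $x$,
$$\Big|M_y(tv)-tM(tv)\sum_xc(x-y)v_x\Big|\le2t\sum_{|x-y|>q}c(x-y)v_x+t\theta(\eta)\sum_{|x-y|\le q}v_x.$$

**Proof of Theorem 2.1.** Normalize $\sigma(w)=1$, write $\eta=\eta(w)$, and let $D$ be the cube. By Lemma 3.1,
$$C^{-1}n^{-1/2}\le\eta\le C,\qquad\|w\|_\infty\le n\eta. \tag{3.1}$$
In Steps 1–5 we assume $w\ge0$.

*Step 1: parameters.* Let $k=\lceil K\log_2n\rceil$ and $A=6K$, with $K\ge8$ to be chosen. Then $\tau\le5n^{-K}\le1$. Put
$$\kappa=C_1R^{2d+4}\eta^\delta,\qquad T=(2\kappa)^{-1/\delta},$$
where $C_1\ge1$ is a large constant independent of $K$. It suffices to prove $\Delta(w)\le C\kappa$, so we may assume $\kappa\le1/2$. Then (3.1) gives $k\le R\le Cn$ and $1\le T\le Cn$. Fix $0<t\le T$.

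Call a quantity *negligible* if it is $O(n^{d'}\tau^{\delta/4})$ for an exponent $d'$ depending only on $d$. Finitely many such exponents occur below. We choose $K=K(d,\delta)$ so large that all the negligible quantities are $O(n^{-2})$.

*Step 2: a path from $0$ to $tw$.* Let $h=R\eta$ and $p(r)=(1+e^{-r/h})^{-1}$. Define
$$v^s_x=t\int_0^{w_x}p(r-s)\,dr,\qquad s_-:=-kh\le s\le s_+:=\|w\|_\infty+kh.$$
Then $0\le v^s\le tw$, $v^{s_+}\le e^{-k}tw$ and $tw-v^{s_-}\le e^{-k}tw$. Set $F(s)=M(v^s)$. Both $F(s_+)-1$ and $F(s_-)-M(tw)$ are negligible.

Fix $s$, and write $v=v^s$ and $b_x=t\{1-p(w_x-s)\}$. The difference $b_x-\partial_sv_x^s=t\{1-p(-s)\}$ does not depend on $x$. Hence Lemma 3.2 gives
$$F'(s)=\sum_yb_yM_y(v). \tag{3.2}$$
Define
$$\pi_{xy}=-(b_x-b_y)(v_x-v_y)\ge0,\qquad\mu(s)=\frac12\sum_{x,y}c(x-y)\pi_{xy}=-\frac12\frac d{ds}\sigma^2(v^s).$$
Thus $I:=\int_{s_-}^{s_+}\mu(s)ds$ differs from $t^2/2$ by a negligible quantity.

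*Step 3: a differential equation.* Let
$$\Lambda=\{y:\mathrm{dist}(y,D)\le R\},\qquad\Omega=\{y\in\Lambda:w_y-s\le kh\}.$$
By Lemma A.1, $\sum_{y\notin\Lambda}|M_y(v)|\le u(q)\|v\|_1$. On $\Lambda\setminus\Omega$ we have $b_y\le te^{-k}$. So the sum (3.2) may be restricted to $\Omega$ with negligible error.

If $y\in\Omega$ and $x\in B(y,2R)$, then $v_x\le t\{(w_x-s)_++h\}\le t(k+3)h$. Lemma 3.4 therefore applies with $\beta=CR^{d+2}t\eta$, which is at most $\epsilon_0/2$ when $C_1$ is large. Up to a negligible error,
$$F'(s)=F(s)\sum_{y\in\Omega}\ \sum_{0<|x-y|\le R}b_yJ_{xy}(v_x-v_y). \tag{3.3}$$

Consider a pair with $|x-y|\le R$ whose sites are not both in $\Omega$. If one site is outside $\Lambda$, both are outside $D$, and $v_x=v_y=0$. Otherwise $w-s>(k-1)h$ at both sites, so $b_x,b_y\le te^{1-k}$. Such pairs contribute negligibly to (3.3) and to $\mu(s)$. The pairs with $|x-y|>R$ contribute at most $nt^2\|w\|_\infty u(q)$ to $\mu(s)$, which is also negligible.

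By the symmetry of $J$, the remaining double sum in (3.3) equals $\frac12\sum J_{xy}\pi_{xy}$, taken over $x,y\in\Omega$ with $0<|x-y|\le R$. Consequently
$$F'(s)=\{\mu(s)+\nu(s)\}F(s)+e(s),\qquad|\nu(s)|\le C\beta^\delta\sum_{|x-y|\le R}\pi_{xy}, \tag{3.4}$$
where $e(s)$ is negligible uniformly in $s$.

*Step 4: comparison of $\nu$ with $\mu$.* By the mean value theorem,
$$\pi_{xy}=t^2p'(r)p(r')(w_x-w_y)^2$$
for some $r,r'$ between $w_x-s$ and $w_y-s$. Both $\log p$ and $\log p'$ are $h^{-1}$-Lipschitz.

By (A2)(iii), every $z$ with $|z|\le R$ is a sum of at most $CR$ steps from a fixed finite subset of $\{c>0\}$. Along the resulting path from $y$ to $y+z$, the weight $w$ varies by at most $CR\eta=Ch$. So the factors $p'(r)p(r')$ belonging to the steps and to the pair $(y,y+z)$ are all comparable. By Cauchy–Schwarz, $\pi_{y,y+z}$ is at most $CR$ times the sum of $\pi$ over the steps. Summing over $y$ and $z$ gives
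$$\sum_{|x-y|\le R}\pi_{xy}\le CR^{d+2}\mu(s).$$
For large $C_1$ it follows that, for every $s$,
$$|\nu(s)|\le\kappa t^\delta\mu(s)\le\tfrac12\mu(s). \tag{3.5}$$

*Step 5: integration.* Solving (3.4), we obtain
$$F(s_-)=F(s_+)\exp\Big(-\int_{s_-}^{s_+}(\mu+\nu)\Big)-\int_{s_-}^{s_+}e(s)\exp\Big(-\int_{s_-}^s(\mu+\nu)\Big)ds.$$
By (3.5), the exponentials have modulus at most $1$, so the last integral is negligible. The first exponential differs from $e^{-I}$ by at most $\kappa t^\delta Ie^{-I/2}$. Step 2 now yields
$$|M(tw)-e^{-t^2/2}|\le\kappa t^{2+\delta}e^{-t^2/4}+Cn^{-2},\qquad0<t\le T. \tag{3.6}$$
The left side is also at most $t^2$, and we use that bound for $t\le1/n$. By Lemma A.2 and (3.1),
$$\Delta(w)\le C(\kappa+n^{-2}\log n+T^{-1})\le C\kappa.$$

*Step 6: signed weights when $d=1$.* By (3.1) we may assume that $n$ is large. Let $\chi$ equal $1$ on $D$ and decrease linearly to $0$ over $n^6$ sites on each side. Then $w'=w+\|w\|_\infty\chi$ is nonnegative and vanishes outside an interval of at most $n^8$ sites. Lemma 3.1 gives $\sigma(w'-w)\le Cn^{-2}$, and hence $\eta(w')\le C\eta$. By Lemma A.3, $\Delta(w)\le\Delta(w')+Cn^{-4/3}$. After replacing $A$ by $8A$, the nonnegative case and (3.1) give (2.1).

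Under exponential decay we can take $q=O(\log n)$, which proves the last assertion. $\square$

**Proof of Corollary 2.1.** By (A5), $E_m(t_0,s)=2^mK_n(2^m(s-t_0))$, where the functions $K_n$ have integral $1$, a common compact support and a common Lipschitz constant. For large $n$ the kernel is supported inside $(0,1)$. The numbers $\ell_i=\int_{(i-1)/n}^{i/n}E_m(t_0,s)ds$, $i\in\mathbb Z$, then vanish outside $O(N)$ consecutive indices in $[1,n]$. They satisfy
$$\sum_i\ell_i=1,\qquad|\ell_i|\le CN^{-1},\qquad|\ell_{i+1}-\ell_i|\le CN^{-2}.$$
We have $\hat g_n(t_0)-E\hat g_n(t_0)=X(w)$ with $w_x=\sum_ja_j\ell_{x+j}$. The increments of $w$ are $O(N^{-2})$, and $\|\nabla w\|_2\le\|a\|_1\|\nabla\ell\|_2\le CN^{-3/2}$.

For $|\omega|\le1/(CN)$, the Fourier transforms of $\ell$ and of $a$ are bounded away from zero. Parseval's identity gives
$$\|\nabla w\|_2^2\ge C^{-1}\int_0^{1/(CN)}\omega^2d\omega.$$
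Thus $\sigma_n^2\asymp N^{-3}$ by Lemma 3.1.

Let $w'$ be obtained by keeping only the $a_j$ with $|j|\le N^{1/\alpha}$. By (A4), $\sigma(w-w')\le CN^{-1}\sigma_n$. Also $\eta(w')\le CN^{-1/2}$, and $w'$ is supported in an interval of $O(N+N^{1/\alpha})$ sites. Lemma A.3 gives $\Delta(w)\le\Delta(w')+CN^{-2/3}$. Apply Theorem 2.1 to $w'$, with $q=O(\log N)$ in the exponential case and $q\asymp(N+N^{1/\alpha})^{A/b}$ in the polynomial case. $\square$

**Proof of Theorem 2.2.** (i) Normalize $\sigma(w_n)=1$. Fix $a,b\in[0,1]$ and $t>0$, and put $v=a(w_n)_++b(w_n)_-\ge0$. Pointwise, $|\nabla_zv|\le|\nabla_zw_n|$.

Let $F(s)=M(t(v-s)_+)$ for $s\ge0$, so that $F(s)=1$ for large $s$. By Lemma 3.2, except at finitely many $s$,
$$F'(s)=-t\sum_{y:v_y>s}M_y(t(v-s)_+)=t\sum_{y:v_y\le s}M_y(t(v-s)_+).$$
If $v_y\le s$, then $(v_x-s)_+\le\eta(w_n)|x-y|$, so Lemma 3.5 applies to every term. We get $F'=\mu F+e$, where
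$$\mu(s)=t^2\sum_{y:v_y\le s}\sum_xc(x-y)(v_x-s)_+\ge0$$
and $e$ collects the errors of Lemma 3.5.

The identity $\int_{v_y}^\infty(v_x-s)_+ds=\frac12(v_x-v_y)_+^2$ shows that $\int_0^\infty\mu=t^2\sigma^2(v)/2$. With Lemma 3.1, it also gives
$$\big|M(tv)-e^{-t^2\sigma^2(v)/2}\big|\le\int_0^\infty|e|\le Ct^2\Big(\sum_{|z|>q}|z|^2c(z)+q^{d+2}\theta(\eta(w_n))\Big). \tag{3.7}$$
Letting $n\to\infty$ and then $q\to\infty$, we see that the left side tends to $0$.

The vectors $(X((w_n)_+),X((w_n)_-))$ are bounded in $L^2$. Every subsequence therefore has a further subsequence along which they converge in law to some $(U,V)$ and their covariance matrices converge to some $\Sigma$. Let $(U',V')\sim\mathcal N(0,\Sigma)$. By (3.7), $aU+bV$ and $aU'+bV'$ have the same law for $a,b\in[0,1]$.

In particular, $U$ and $V$ have moments of all orders. The moments of $aU+bV$ and $aU'+bV'$ are polynomials in $(a,b)$, so they also agree at $(1,-1)$. Since $U'-V'\sim\mathcal N(0,1)$, and this law is determined by its moments, $U-V\sim\mathcal N(0,1)$. This proves (i).

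(ii) At each point $\xi$ where $f$ is differentiable, $L\nabla_zf_L(\lfloor L\xi\rfloor)\to z\cdot\nabla f(\xi)$. Rademacher's theorem and dominated convergence give
$$L^{2-d}\|\nabla_zf_L\|_2^2\to\int(z\cdot\nabla f)^2. \tag{3.8}$$
The left side is at most $C|z|^2$, so $L^{2-d}\sigma^2(f_L)\to Q(f)$ by (A2)(ii). If $f\ne0$, the right side of (3.8) is a positive definite form in $z$, since $f$ has compact support. Hence $Q(f)>0$ and $\eta(f_L)=O(L^{-d/2})$. Now apply (i).

(iii) Let $Z^+$ contain one element of each pair $\pm z$, $z\ne0$. Let $\zeta_{x,z}$ be independent variables with mean $0$ and variance $1$, whose laws depend only on $z$. Set
$$X_x=\sum_{z\in Z^+}\sqrt{c(z)}\,(\zeta_{x-z,z}-\zeta_{x,z}). \tag{3.9}$$
This field is strictly stationary and has the required covariances. Each pair $(\zeta,-\zeta)$ is NA. The NA property is preserved by independent unions and by sums over disjoint subsets [5], and also by $L^2$ limits. So $X$ is NA. Moreover,
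$$X(w)=\sum_{z\in Z^+}\sqrt{c(z)}\sum_x\nabla_zw(x)\,\zeta_{x,z}.$$

By (3.8) and Fatou's lemma, $L^{2-d}\sigma^2(f_L)\to\infty$. Any fixed finite set of $z$ thus carries a vanishing share of the variance. Choose inductively $L_j\uparrow\infty$ and $0=q_0<q_1<\cdots$ so that the terms with $q_{j-1}<|z|\le q_j$ carry a share at least $1-1/j$ of $\sigma^2(f_{L_j})$.

For these $z$, let $\zeta_{x,z}=\pm p_j^{-1/2}$ with probability $p_j/2$ each, and $0$ otherwise. Only finitely many of these variables enter $X(f_{L_j})$. For small enough $p_j$, they all vanish with probability at least $1-1/j$. Hence $X(f_{L_j})/\sigma(f_{L_j})\to0$ in probability. $\square$

**Proof of Corollary 2.2.** Let $\bar\Xi(\psi)$ denote the centered linear statistic of a bounded, compactly supported function $\psi$. The assumptions give
$$\mathrm{Var}\,\bar\Xi(\psi)=\frac12\iint\{\psi(x+z)-\psi(x)\}^2\gamma(z)\,dz\,dx\le2\lambda\int\psi^2. \tag{3.10}$$
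By dominated convergence, $L^{2-d}\mathrm{Var}\,\bar\Xi(f_L)$ tends to the stated variance.

Fix $\epsilon>0$. The standardized counts in the cubes $\epsilon(x+[0,1)^d)$, $x\in\mathbb Z^d$, satisfy (A1). For $z\ne0$, their $c(z)$ is proportional to
$$\int\gamma(\xi)\prod_{j=1}^d(\epsilon-|\epsilon z_j-\xi_j|)_+\,d\xi.$$
The two assumptions on $\gamma$ give (A2)(i) and (ii). Some open cell of the grid $\epsilon\mathbb Z^d$ has positive $\gamma$-mass, and $c(z)>0$ whenever $\epsilon z$ is a nonzero vertex of that cell. This gives (A2)(iii).

Let $f_L^\epsilon$ equal $f(\epsilon x/L)$ on the cube indexed by $x$. By Theorem 2.2(ii) and its proof, $L^{1-d/2}\bar\Xi(f_L^\epsilon)$ converges to a centered normal law, and the variances converge too. By (3.10), it differs from $L^{1-d/2}\bar\Xi(f_L)$ by $O(\epsilon)$ in $L^2$, uniformly for large $L$. Let $L\to\infty$ and then $\epsilon\to0$. $\square$

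## 4. Proofs of the preliminary lemmas

**Proof of Lemma 3.1.** The identity follows by expanding the squares and using $\sum c(z)=1$. The triangle inequality along a lattice path gives $\|\nabla_zw\|_2\le|z|\,\|\nabla w\|_2$. So $\sigma(w)\le C\|\nabla w\|_2$ by (A2)(ii). By (A2)(iii), each coordinate vector is a finite sum of elements of $\{c>0\}$. The triangle inequality then gives $\|\nabla w\|_2\le C\sigma(w)$. $\square$

**Proof of Lemma 3.2.** Let $F_x=\exp(\mathrm i\sum_zv_zX_{x+z})-M(v)$. For $y$ outside the support of $v$, Lemma A.1 gives $|E[X_yF_0]|\le\sum_xc(x-y)v_x$. This proves absolute convergence.

For all but finitely many $x$, the same lemma gives
$$|E[F_x\overline{F_0}]|\le\sum_{z,z'}v_zv_{z'}c(x+z-z'),$$
which is summable in $x$. Along growing cubes $D$ we therefore have $E|\sum_{x\in D}F_x|^2=O(|D|)$. On the other hand, $E(\sum_{y\in D}X_y)^2=o(|D|)$ by (A2)(i). By stationarity and Cauchy–Schwarz,
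$$\sum_yE[X_yF_0]=\lim_D\frac1{|D|}E\Big[\sum_{y\in D}X_y\sum_{x\in D}F_x\Big]=0.\qquad\square$$

**Proof of Lemma 3.3.** Define the shells
$$S_0=\{y\},\qquad S_i=\{x:(i-1)q<|x-y|\le iq\}\quad(1\le i\le k),\qquad S_{k+1}=B(y,R)^c.$$
Shells whose indices differ by at least $2$ are at distance greater than $q$. Put
$$Z_i=e^{\mathrm iX(v1_{S_i})},\qquad\xi_i=Z_i-1,\qquad P_i=E[Z_i\cdots Z_{k+1}].$$
Thus $P_0=M(v)$ and $P_1=M(v-v_y1_y)$. Let $\rho=(2\epsilon_0)^{1/2}=1/20$ and
$$\omega=u(q)\|v\|_2^2\ge\sum_{|x-x'|\ge q}c(x-x')v_xv_{x'}.$$

We first show that
$$\|\xi_i\cdots\xi_j\|_{L^2}\le\rho^{j-i+1}+2^{k+2}\omega^{1/2},\qquad0\le i\le j\le k. \tag{4.1}$$
Keep the $l=\lceil(j-i+1)/2\rceil$ factors $\xi_i,\xi_{i+2},\dots$, and bound each of the others by $2$. For the kept factors, expand the product of the terms $|\xi|^2=2-Z-\bar Z$ and apply Lemma A.1(ii). Since $E|\xi|^2\le\epsilon_0^2$ for each of them,
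$$E|\xi_i\cdots\xi_j|^2\le4^l(\epsilon_0^{2l}+4^l\omega).$$
This implies (4.1).

Successive substitution of $Z_{j+1}=1+\xi_{j+1}$ gives, for $0\le i\le k$,
$$\xi_iZ_{i+1}\cdots Z_{k+1}=\sum_{j=i}^{k-1}\xi_i\cdots\xi_jZ_{j+2}\cdots Z_{k+1}+\xi_i\cdots\xi_kZ_{k+1}. \tag{4.2}$$
The product $\xi_i\cdots\xi_j$ is a sum of $2^{j-i+1}$ terms $\pm e^{\mathrm iX(v')}$, with $0\le v'\le v$ supported in $S_0\cup\dots\cup S_j$. By Lemma A.1(i), the expectation of the $j$th summand in (4.2) is within $2^{j-i+1}\omega$ of $E[\xi_i\cdots\xi_j]P_{j+2}$.

Let $b_{ij}$ be the point nearest to $E[\xi_i\cdots\xi_j]$ in the closed disc of radius $\rho^{j-i+1}$ about $0$. It depends only on $v$ in $B(y,R)$. Write $D_i=P_i-P_{i+1}$. If $\omega\le1$, then (4.1) and (4.2) give
$$D_i=\sum_{j=i}^{k-1}b_{ij}P_{j+2}+r_i,\qquad|r_i|\le\rho^{k-i+1}+C4^k\omega^{1/2}.$$

Substitute $P_{j+2}=P_1-\sum_{l=1}^{j+1}D_l$. The vector $D=(D_0,\dots,D_k)$ then solves
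$$(\mathrm{Id}+\Gamma)D=P_1\bar b+r,$$
where $\bar b_i=\sum_jb_{ij}$, $\Gamma_{i0}=0$ and $\Gamma_{il}=\sum_{j=\max(i,l-1)}^{k-1}b_{ij}$ for $1\le l\le k$. We have $|\bar b_i|\le2\rho$ and $|\Gamma_{il}|\le2\rho^{\max(1,l-i)}$.

For the norm $\max_i2^{-i}|D_i|$, the operator norm of $\Gamma$ is at most $8\rho+9\rho^2<1/2$. The norm of $r$ is at most $2^{-k}+C4^k\omega^{1/2}$. The zeroth coordinate of the solution therefore gives the assertion, with
$$\vartheta=1+\big((\mathrm{Id}+\Gamma)^{-1}\bar b\big)_0,\qquad|\vartheta|\le1+4\rho.$$
If $\omega>1$, the assertion holds trivially with the same $\vartheta$. $\square$

**Proof of Lemma 3.4.** All weights in this proof are nonnegative and finitely supported. If $\|v'\|_1\le\epsilon_0$, then $|M(v')-1|\le\epsilon_0$. On this set we define
$$G_y=M_y/M,\qquad H_{xy}=\partial G_y/\partial v_x=H_{yx}.$$
By Hölder's inequality and (A3),
$$E\big[|X_xX_y|\,|e^{\mathrm iX(v')}-e^{\mathrm iX(v'')}|\big]\le C\|v'-v''\|_1^\delta.$$
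Hence the $H_{xy}$ are bounded and $\delta$-Hölder for the $\ell^1$ norm, uniformly in $x,y$. Also $G_y(0)=0$, and $H_{xy}(0)=c(x-y)$ for $x\ne y$. The numbers
$$J_{xy}=\int_0^1H_{xy}\big(s\,v1_{B(x,R)\cup B(y,R)}\big)\,ds$$
therefore have the first two stated properties. It remains to prove the expansion of $M_y(v)$.

Let $\tilde v$ and $v'$ agree on $B(y,R)$, with $\|v'\|_1\le3\epsilon_0/4$. Here $y$ may be any site. For $0\le r\le\epsilon_0/4$, four applications of Lemma 3.3 give
$$M(\tilde v+r1_y)M(v')-M(v'+r1_y)M(\tilde v)=O\big((1+\|\tilde v\|_2)\tau\big),$$
because the main terms cancel. The left side vanishes at $r=0$, and its second derivative in $r$ is bounded by $2$. Taylor's formula with $r=\epsilon_0\tau^{1/2}/4$ yields
$$M_y(\tilde v)=G_y(v')M(\tilde v)+O\big((1+\|\tilde v\|_2)\tau^{1/2}\big). \tag{4.3}$$
In particular, if $v',v''$ agree on $B(y,R)$ and both have $\ell^1$ norm at most $3\epsilon_0/4$, then
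$$G_y(v')-G_y(v'')=O(\tau^{1/2}). \tag{4.4}$$

Now take $r=\epsilon_0\tau^{1/4}/4$. For $\|v'\|_1\le\epsilon_0/2$, Hölder continuity gives
$$H_{xy}(v')=r^{-1}\{G_y(v'+r1_x)-G_y(v')\}+O(\tau^{\delta/4}). \tag{4.5}$$
Combining (4.4) and (4.5), we find that
$$H_{xy}(v')-H_{xy}(v'')=O(\tau^{\delta/4}) \tag{4.6}$$
whenever $v',v''$ agree on $B(y,R)$ and have $\ell^1$ norm at most $\epsilon_0/2$.

Next let $v'$ be supported in $B(y,R)$, with $\|v'\|_1\le\epsilon_0/2$. By Lemma 3.2,
$$\sum_x\{G_x(v'+r1_y)-G_x(v')\}=0.$$
The terms with $|x-y|>2R$ sum to $O(u(q))$ by Lemma A.1. Each term with $R<|x-y|\le2R$ is $O(\tau^{1/2})$, by (4.4) at the site $x$. Divide by $r$ and use (4.5) with $x$ and $y$ interchanged. This gives
$$\sum_{x\in B(y,R)}H_{xy}(v')=O(R^d\tau^{\delta/4}). \tag{4.7}$$

Finally, let $y\in\Omega$ and $v'=v1_{B(y,R)}$. Using (4.7) and then (4.6),
$$G_y(v')=\sum_{x\in B(y,R)}v_x\int_0^1H_{xy}(sv')\,ds=\sum_{0<|x-y|\le R}J_{xy}(v_x-v_y)+O(R^d\tau^{\delta/4}).$$
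Substitute this into (4.3) with $\tilde v=v$. $\square$

**Proof of Lemma 3.5.** Write $X(v)=U+V$ with $U=X(v1_{B(y,q)})$. Then
$$M_y(tv)=\mathrm iE[X_ye^{\mathrm itV}]-t\sum_{|x-y|\le q}v_x\int_0^1E\big[X_xX_ye^{\mathrm it(V+rU)}\big]dr.$$
By Lemma A.1, the first term has modulus at most $t\sum_{|x-y|>q}c(x-y)v_x$. Since $v_y=0$, it suffices to prove that
$$E\big[X_xX_ye^{\mathrm it(V+rU)}\big]-E[X_xX_y]\,Ee^{\mathrm it(V+U)}\to0\qquad(\eta\to0),$$
uniformly in $v$, $r\in[0,1]$ and $0<|x-y|\le q$.

We have $\|U\|_{L^2}\le Cq^{d+1}\eta$, and the products $X_xX_y$ are uniformly integrable. So $U$ may be deleted from both exponents. Since $2X_xX_y=(X_x+X_y)^2-X_x^2-X_y^2$, it remains to bound $\mathrm{Cov}(W^2,e^{\mathrm itV})$ for $W\in\{X_x,X_y,X_x+X_y\}$.

Each such $W$ is NQD with $V$, and
$$|\mathrm{Cov}(W,V)|\le2\eta\sum_zc(z)(|z|+q)\le Cq\eta.$$
The function $\min(W^2,L^2)$ is $2L$-Lipschitz in $W$. Lemma A.1 gives
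$$|\mathrm{Cov}(W^2,e^{\mathrm itV})|\le CLtq\eta+2E[W^2;|W|>L].$$
Taking $L=\eta^{-1/2}$ completes the proof. $\square$

## 5. Appendix

**Lemma A.1.** [3,4] (i) If $U,V$ are square integrable and NQD, and $f_1,f_2:\mathbb R\to\mathbb C$ are Lipschitz, then
$$|E[f_1(U)f_2(V)]-Ef_1(U)Ef_2(V)|\le\|f_1'\|_\infty\|f_2'\|_\infty|\mathrm{Cov}(U,V)|.$$
(ii) If $U_1,\dots,U_l$ are square integrable and LNQD, then for real $t_j$ of arbitrary signs,
$$\Big|E\prod_je^{\mathrm it_jU_j}-\prod_jEe^{\mathrm it_jU_j}\Big|\le\sum_{i<j}|t_it_j\,\mathrm{Cov}(U_i,U_j)|.$$

Part (i) follows from Hoeffding's covariance identity. For (ii), use (i) first to separate the positive coefficients from the negative ones, and then to remove one variable at a time from each group.

**Lemma A.2.** (Esséen's inequality [20]) For a real random variable $W$ and $T>0$,
$$\sup_r|P(W\le r)-\Phi(r)|\le C\int_0^T\big|Ee^{\mathrm itW}-e^{-t^2/2}\big|\frac{dt}t+\frac CT.$$

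**Lemma A.3.** If $\sigma(w)>0$ and $\sigma(w-w')\le\epsilon\,\sigma(w)$ with $0<\epsilon\le1/2$, then $\Delta(w)\le\Delta(w')+C\epsilon^{2/3}$.

Indeed, the two standardized sums differ by at most $2\epsilon$ in $L^2$. Apply Chebyshev's inequality at level $\epsilon^{2/3}$ and the Lipschitz continuity of $\Phi$.
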